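# The end of the homotopy path in quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thach and Kojima minimize an essentially quasiconvex function on a convex body $D$ by following its minimizers over strictly convex sets which grow from an interior point $x_0$ to $D$. We determine where this path can end. For continuous explicitly quasiconvex objectives with a given solution set $S\subseteq\partial D$, the possible limit sets are exactly the continua made of points of $S$ which are at least as close as $x_0$ to every point of $S$. We then show that the sublevel sets of a self-concordant barrier with finite parameter do not remove the divergence. On every convex body which is not strictly convex, one $C^\infty$ convex objective has a divergent central path for all such barriers. On a certain body in $R^3$, every such barrier has a divergent central path with a linear objective. If the parameter may grow without bound near $\partial D$, however slowly, then one barrier makes the paths of all continuous explicitly quasiconvex objectives converge.

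**Key Words.** Quasiconvexity, homotopy, central path, limit set, self-concordant barrier.

## 1 Introduction

Let $D=\{x: d(x)\le 0\}$ be bounded, where $d$ is a finite convex function and $d(x_0)<0$. Thach and Kojima [13] introduced the sets

$$D_t=\{x:(1-t)\|x-x_0\|^2+t\,d(x)\le 0\},\qquad 0\le t\le 1. \tag{1}$$

They considered essentially quasiconvex functions whose minimum on $D$ is not an unconstrained minimum, and proved that the minimizer on $D_t$ is unique for $t<1$. These minimizers form a path which approaches the solution set. We ask whether the path has an end point, and which solutions it can approach.

The same question has been studied for central paths of convex programs. They converge under strict complementarity, for semidefinite programs, and under analyticity assumptions (Refs.[8,6,9]). They also converge when the regularizing function is continuous and strictly convex up to the boundary (Refs.[1,7]). On the negative side, Gilbert, Gonzaga and Karas [5] constructed convex programs whose logarithmic barrier paths oscillate indefinitely. Bolte and Pauwels [2] constructed a Legendre function on a square whose central path for a linear objective diverges. Each of these examples concerns one chosen barrier. They leave open whether a better self-concordant barrier on the same feasible set would restore convergence.

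In this paper we describe all limit sets of the homotopy (1). We then show that divergence can be forced by the feasible set itself, for every self-concordant barrier with finite parameter and even for linear objectives. To our knowledge no such obstruction was known. It disappears as soon as the parameter is allowed to be unbounded.

Section 2 characterizes the limit sets. Section 3 contains the two divergence theorems. Section 4 gives convergent homotopies and relates the size of the limit set to the barrier parameter. Section 5 lists the remaining questions.

## 2 The limit set and the Fejér points

Throughout, $D\subset R^n$ ($n\ge2$) is compact and convex with nonempty interior. A continuum is a nonempty compact connected set, possibly a point.

**Definition 2.1.** An *objective* is a continuous quasiconvex function $f:R^n\to R$ such that $f(x)<f(y)$ implies $f(x+\theta(y-x))<f(y)$ for all $\theta\in[0,1)$. A *barrier* is a continuous function $b:\operatorname{int}D\to R$ which tends to $+\infty$ at $\partial D$ and satisfies $b(x+\theta(y-x))<\max\{b(x),b(y)\}$ for $x\neq y$ and $\theta\in(0,1)$.

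Thus objectives are explicitly quasiconvex, and they include all finite convex functions. For continuous functions which do not attain their supremum, explicit and essential quasiconvexity coincide [13, Theorem 2.1].

Put $f^*=\min_D f$ and $S=\{x\in D: f(x)=f^*\}$. The *path* consists of the uniquely defined points

$$x_\alpha=\operatorname{argmin}\{b(x): x\in\operatorname{int}D,\ f(x)\le\alpha\},\qquad \alpha>f^*.$$

The *limit set* $\Omega(f,b)$ is the set of its cluster points as $\alpha\downarrow f^*$.

**Lemma 2.1.** The set $\Omega(f,b)$ is a continuum in $S$. If $S$ meets $\operatorname{int}D$, it is a point. If $S\subseteq\partial D$, it is also the set of cluster points, as $\tau\to\infty$, of the minimizer of $f$ on $\{b\le\tau\}$.

*Proof.* Let $z\in S$ and $\alpha_j\to\alpha>f^*$. At $x_\alpha+\theta(z-x_\alpha)$, $0<\theta<1$, one has $f<\alpha$. Hence $\limsup b(x_{\alpha_j})\le b(x_\alpha)$, and uniqueness gives $x_{\alpha_j}\to x_\alpha$. So the path is continuous, and its limit set is a continuum in $S$. If $S$ meets $\operatorname{int}D$, then $b(x_\alpha)\le\min_{S\cap\operatorname{int}D}b$, and the path converges to the unique point attaining this minimum.

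Let $S\subseteq\partial D$, let $X$ minimize $f$ on $\{b\le\tau\}$, and put $\alpha=f(X)$. If $b(x_\alpha)<\tau$, a short step from $x_\alpha$ towards $z$ contradicts the choice of $X$. Hence $X=x_\alpha$. Conversely, by uniqueness each $x_\alpha$ minimizes $f$ on $\{b\le b(x_\alpha)\}$. In this correspondence $\tau\to\infty$ if and only if $\alpha\to f^*$. □

If $f$ and $b$ are convex and $S\subseteq\partial D$, Lagrange multipliers show that the path is the usual central path $\operatorname{argmin}(tf+b)$, with $t\to\infty$.

The homotopy (1) belongs to the barrier

$$b_d(x)=\frac{\|x-x_0\|^2}{-d(x)},$$

because $D_t=\{b_d\le t/(1-t)\}$ for $t<1$.

**Definition 2.2.** The set of *Fejér points* of $S$ is

$$F(S)=\{y\in S:\ \|y-z\|\le\|x_0-z\|\quad\forall z\in S\}.$$

**Theorem 2.1.** Let $d$ and $x_0$ be as in (1), and let $S\subseteq\partial D$ be nonempty, compact and convex. A set $\Omega$ equals $\Omega(f,b_d)$ for some objective $f$ with solution set $S$ if and only if $\Omega$ is a continuum in $F(S)$. The objective can be chosen of class $C^\infty$ and with $\inf_{R^n}f<f^*$.

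The last property gives the standing assumption of [13] after a change of origin. Note that the answer does not depend on the function $d$ which describes $D$.

**Example 2.1.** Let $D=[-1,1]\times[0,2]$, $x_0=(0,1)$ and $S=[-1,1]\times\{0\}$. The possible limit sets are the closed subintervals of $[1-\sqrt2,\sqrt2-1]\times\{0\}$.

For smooth objectives, divergence requires a vanishing gradient at a solution. This is the situation for which the quasisubdifferential was used in [13].

**Theorem 2.2.** Let $f$ be an objective and $b=b_d$.

(i) If $f$ is convex and $\inf_{R^n}f<f^*$, the path converges to the projection of $x_0$ on $S$.

(ii) If $f$ is $C^1$ and $\nabla f\ne0$ on $S$, the path converges to the unique minimizer of $\|\nabla f(y)\|\,\|y-x_0\|^2$ on $S$.

Both theorems rest on a rescaling argument of the kind used for viscosity selections [1].

**Lemma 2.2.** Let $q$ be a finite convex function with $\inf q<0=\min_Dq$, and let $S=\{x\in D:q(x)=0\}$. Let $g_j\to g$ uniformly on $D$, where $g$ is continuous and $g>0$ on $S$. Let $0<\lambda_j\to0$, and let $x_j$ minimize $b_d$ on $\{x\in\operatorname{int}D: q(x)\le\lambda_jg_j(x)\}$. Then every cluster point of $\{x_j\}$ minimizes $\|y-x_0\|^2/g(y)$ on $S$.

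*Proof.* One has $q>0$ on $\operatorname{int}D$, so $\min\{d(x):q(x)\le0\}=0$. This program satisfies Slater's condition and has a Lagrange multiplier. Hence

$$\kappa=\sup\{-d(w)/q(w):w\in\operatorname{int}D\}$$

is finite and positive. Suppose $x_j\to\bar y$. Then $\bar y\in S$. From $-d(x_j)\le\kappa\lambda_jg_j(x_j)$ we get

$$\liminf\lambda_jb_d(x_j)\ge\frac{\|\bar y-x_0\|^2}{\kappa\, g(\bar y)}.$$

Take $y\in S$, $w\in\operatorname{int}D$ and $0<c<g(y)$, and put $\theta_j=c\lambda_j/q(w)$. At $y+\theta_j(w-y)$ one has $q\le c\lambda_j$ and $-d\ge-\theta_jd(w)$. This point is feasible for large $j$, so

$$\limsup\lambda_jb_d(x_j)\le\frac{\|y-x_0\|^2\,q(w)}{-c\,d(w)}.$$

Let $c\to g(y)$ and $-d(w)/q(w)\to\kappa$. □

*The proof of Theorem 2.2.*

For (i), apply the lemma with $q=f-f^*$ and $g_j=1$.

For (ii), note that $S\subseteq\partial D$ and that $C=\{f\le f^*\}$ has nonempty interior. Let $q$ be the signed distance to $C$, negative inside; it is convex. Put $g=q/(f-f^*)$ on $D\setminus S$ and $g=1/\|\nabla f\|$ on $S$.

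If $x\in D\setminus S$ is near $S$ and $p$ is its projection on $C$, then $x-p=q(x)\nabla f(p)/\|\nabla f(p)\|$. By the mean value theorem, $g$ is therefore continuous on $D$. On $D$, the inequality $f\le f^*+\lambda$ is equivalent to $q\le\lambda g$. By the lemma, all cluster points of the path minimize $\|y-x_0\|^2/g(y)$ on $S$.

It remains to prove uniqueness. A hyperplane separating $C$ from $D$ supports $C$ along $S$, so $\nabla f=e/g$ on $S$ for a fixed unit vector $e$. Thus

$$f(y+\lambda re)=f^*+\lambda r/g(y)+o(\lambda)\qquad(y\in S).$$

Quasiconvexity on the segment joining $y_0+\lambda g(y_0)e$ and $y_1+\lambda g(y_1)e$, with $\lambda\downarrow0$, shows that $g$ is concave on $S$. If $m$ is the minimal ratio, then $\|y-x_0\|^2-mg(y)$ is nonnegative and strictly convex on $S$. It has only one zero. □

For the constructions, fix a convex $C^\infty$ function $\chi:R\to[0,\infty)$ which vanishes exactly on $(-\infty,0]$ and has $\chi(s)/s\to\infty$ as $s\to\infty$. For a compact convex set $K$ with support function $s_K$, put

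$$\varphi_K(x)=\int_{\|e\|=1}\chi(\langle e,x\rangle-s_K(e))\,de.$$

This function is nonnegative, convex and $C^\infty$. It grows superlinearly and vanishes exactly on $K$.

*The proof of Theorem 2.1.*

*Necessity.* Let $x=x_\alpha$, $z\in S$ and $x^\theta=x+\theta(z-x)$, $0\le\theta<1$. Then $b_d(x^\theta)\ge b_d(x)$ and $-d(x^\theta)\ge-(1-\theta)d(x)$. Hence

$$\|x^\theta-x_0\|^2\ge(1-\theta)\|x-x_0\|^2.$$

Differentiating at $\theta=0$ gives $2\langle x-x_0,z-x\rangle+\|x-x_0\|^2\ge0$, which is $\|x-z\|\le\|x_0-z\|$. Now use Lemma 2.1.

*Sufficiency.* Choose a nonconstant affine function $\ell$ with $\ell\ge0$ on $D$ and $\ell=0$ on $S$. Put $q=\ell+\varphi_S$ and $C=\{q\le0\}$. The set $C$ is compact, $C\cap D=S$, and $\ell<0$ on $C\setminus S$. Since $\nabla q=\nabla\ell\ne0$ on $S$, one has $\inf q<0$. So $q$ satisfies the assumptions of Lemma 2.2.

Let $F'$ be the convex set of points of $S$ for which all inequalities in Definition 2.2 are strict. It contains the projection of $x_0$ on $S$, so it is dense in $F(S)$. Concatenate finer and finer chains through finer and finer nets of $\Omega$. This gives a sequence with cluster set $\Omega$ whose steps tend to zero. Move its terms into $F'$ by amounts tending to zero, and join them by segments. With a suitable parametrization we obtain a $C^\infty$ map $y:[0,\infty)\to F'$ with cluster set $\Omega$ at infinity.

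Consider the affine functions

$$g_s(x)=\|x-x_0\|^2-\|x-y(s)\|^2-M(s)\ell(x).$$

They are positive on $S$. By compactness, a sufficiently large smooth function $M$ makes them positive on $C$. On $S$, the ratio $\|x-x_0\|^2/g_s(x)$ is at least $1$, with equality only at $y(s)$. For $s<1$ replace $g_s$ by a smooth convex combination with the constant $1$, so that $g_s$ is defined for all real $s$ and equals $1$ for $s\le0$.

For each integer $k\ge0$ choose a closed neighbourhood $N_k$ of $C$, of radius at most $1/(k+1)$, on which $g_s>0$ for all $s\in[k,k+1]$. There is $\varepsilon_k>0$ such that for these $s$ and for $0<\lambda\le\varepsilon_k$:

(a) $\{q\le\lambda g_s\}\subseteq N_k$;

(b) if $k\ge1$, the minimizer of $b_d$ on $\{q\le\lambda g_s\}\cap\operatorname{int}D$ is within $1/k$ of $y(s)$.

Here (a) follows from the superlinear growth of $q$. Property (b) follows from Lemma 2.2 and the compactness of $[k,k+1]$.

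Choose a smooth function $\lambda:R\to(0,\infty)$ with $\lambda'<0$ and $\lambda(-\infty)=\infty$ which decreases so fast that, for every $k$,

$$\lambda(s)\le\varepsilon_k,\qquad -\frac{\lambda'(s)}{\lambda(s)}>\frac{|\partial_sg_s(x)|}{g_s(x)}\qquad(s\in[k,k+1],\ x\in N_k).$$

Fix $x\notin C$. The function $s\mapsto q(x)-\lambda(s)g_s(x)$ is negative near $-\infty$. By (a), it is positive near $+\infty$ and has a positive derivative at every zero. So it has exactly one zero $\sigma(x)$, and $\sigma$ is $C^\infty$ outside $C$. Put $\sigma=+\infty$ on $C$. Then

$$\{\sigma\ge s\}=\{q\le\lambda(s)g_s\},\qquad\{\sigma>s\}=\{q<\lambda(s)g_s\}.$$

Each function $\chi(j-\sigma)$ vanishes near $C$ and is therefore $C^\infty$ on $R^n$. Choose $c_j>0$ so small that

$$f=\sum_{j\ge1}c_j\,\chi(j-\sigma)-\chi(-q)$$

converges locally uniformly with all derivatives.

Outside $C$ one has $f=\Gamma(\sigma)$, where $\Gamma$ is continuous, positive and strictly decreasing to $0$. On $C$, $f$ is a nonpositive strictly increasing function of $q$. Hence for each $w$ there is a convex function $p$ with $\{f\le f(w)\}=\{p\le0\}$ and $\{f<f(w)\}=\{p<0\}$. So $f$ is an objective. Its solution set is $S$, and $\inf f<0=f^*$. By (b), $x_{\Gamma(s)}-y(s)\to0$, so $\Omega(f,b_d)=\Omega$. □

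## 3 Divergence for all self-concordant barriers

A $C^3$ convex barrier $b$ is a *$\nu$-self-concordant barrier* ($\nu\ge1$) if its derivatives along every line satisfy

$$|b'''|\le2(b'')^{3/2}, \tag{2}$$

$$(b')^2\le\nu\, b''. \tag{3}$$

Every convex body has one for some finite $\nu$ [11]. Write $\|\xi\|_x^2=\langle\nabla^2b(x)\xi,\xi\rangle$, and let $\|\cdot\|_x^*$ be the dual norm. For $x\in\operatorname{int}D$ and $z\in D$ we use the following standard facts ([10, Chapter 4], [12, Chapter 2]).

(B1) If $\|\xi\|_x<1$, then $x+\xi\in\operatorname{int}D$.

(B2) $\langle\nabla b(x),z-x\rangle\le\nu$.

(B3) If $\langle\nabla b(x),z-x\rangle\ge0$, then $\|z-x\|_x\le\nu+2\sqrt\nu\le3\nu$.

(B4) Let $f,g$ be linear, let $x$ minimize $f+b$, and let $x'$ minimize $f+g+b$. If $\|g\|_x^*\le1/4$, then $\|x'-x+\nabla^2b(x)^{-1}g\|_x\le8(\|g\|_x^*)^2$.

If $D$ is strictly convex, every path converges by Lemma 2.1. On all other bodies the opposite holds.

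**Theorem 3.1.** If $\partial D$ contains a segment, there is a $C^\infty$ convex function $f$ on $R^n$ whose central path diverges for every $\nu$ and every $\nu$-self-concordant barrier on $D$.

The function constructed below attains its unconstrained minimum on $\partial D$. The next theorem has linear objectives, which may depend on the barrier.

**Theorem 3.2.** Let $K\subset R^2$ be a convex body whose edges have outer normals dense in the unit circle. Put

$$D=\{(w,h)\in R^2\times R:\ 0\le h\le1,\ w\in hK\},\qquad f_p(w,h)=h\,s_K(p)-\langle p,w\rangle.$$

For every $\nu$ and every $\nu$-self-concordant barrier on $D$, the central path of $f_\theta$ diverges for a residual set of unit vectors $\theta$.

**Example 3.1.** One may take $K=\sum_k2^{-k}[-e_k,e_k]$, where $\{e_k\}$ is dense in the unit circle.

Dimension three is the least possible. For the entropic barrier [3], the central path of a linear function $f$ is the barycenter of $e^{-tf}dx$ on $D$. In the plane this is an average of midpoints of the chords $\{f=\text{const}\}$. It tends to the midpoint of the optimal edge, or to the unique solution.

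Two lemmas prepare the proof of Theorem 3.1. An *$m$-chart* is an injective affine map $\Phi:R^m\times R\to R^n$ such that, for $\|u\|\le3$,

$$\Phi(u,0)\in\partial D,\qquad\Phi(u,h)\in\operatorname{int}D\quad(0<h\le2).$$

One exists whenever $\partial D$ contains an $m$-dimensional ball: take a small cylinder inside the convex hull of that ball and an interior point. We write $B=b\circ\Phi$ and denote derivatives by subscripts.

**Lemma 3.1.** Let $b$ be a $\nu$-self-concordant barrier. For $\|u\|\le2$, $0<h\le1/(2\nu+2)$ and every unit vector $e\in R^m$,

$$|B_e|\le\nu,\qquad\tfrac12\le-hB_h\le\nu,\qquad|B_{ee}|,\ |hB_{eh}|,\ |h^2B_{hh}|\le9\nu^2.$$

*Proof.* For $0<h\le1$ the points $\Phi(u\pm e,h)$ and $\Phi(u,h\pm h)$ lie in $D$. So (B2) gives $|B_e|,|hB_h|\le\nu$. Property (B3) and the Cauchy-Schwarz inequality give the bounds on second derivatives. By (B1), $B_{hh}\ge h^{-2}$. Integrating from $h$ to $1$ gives $-hB_h\ge1-(\nu+1)h$. □

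Fix a $1$-chart. For $|v|<1$ and $0<\delta\le1$ define

$$\tau_v(u)=\min\Big\{\frac{1+u}{1+v},\frac{1-u}{1-v}\Big\},\qquad T(v,\delta)=\{\Phi(u,h):|u|\le1,\ 0\le h\le\delta\tau_v(u)\}.$$

Thus $T(v,\delta)$ is a triangle with apex $\Phi(v,\delta)$. It contains $T(v',\delta')$ if $\delta'\le\delta\tau_v(v')$.

Given triangles $T_k=T(v_k,\delta_k)$ with $\delta_k\to0$, put $\phi_k(u)=B(u,\delta_k\tau_{v_k}(u))$ for $|u|<1$. For large $k$, Lemma 3.1 gives

$$\phi_k(u)\ge B(u,\delta_k)-\tfrac12\log\tau_{v_k}(u)\ge\phi_k(v_k)-2\nu-\tfrac12\log\tau_{v_k}(u). \tag{4}$$

The idea of building a convex function from prescribed sublevel sets goes back to de Finetti and Fenchel; see [2]. An approximate version is enough here.

**Lemma 3.2.** Let $T_1\supseteq T_2\supseteq\cdots$ and $\delta_k\to0$. There is a $C^\infty$ convex function $f$, minimized exactly on the common base of the triangles, with the following property. For every $\nu$ and every $\nu$-self-concordant barrier $b$ there are $u_k\in(-1,1)$ such that $\phi_k(u_k)-\inf\phi_k\to0$ and all cluster points of $\Phi(u_k,0)$ belong to $\Omega(f,b)$.

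*Proof.* Let $m_k>0$ be the infimum of $\varphi_{T_k}$ over the points at distance at least $\delta_k^3$ from $T_k$. Put $f=\sum_jc_j\varphi_{T_j}$ and $\alpha_k=c_km_k/2$. Choose $c_j>0$ successively, so small that the series converges locally uniformly with all derivatives, that $\alpha_j\le1/j$, and that $c_j\max_D\varphi_{T_j}\le2^{-j}\alpha_k$ for $k<j$. Then $f\le\alpha_k$ on $T_k$, and $\{f\le\alpha_k\}$ lies within $\delta_k^3$ of $T_k$.

Given $b$, put $x_k=x_{\alpha_k}$. Then $b(x_k)\le\inf\phi_k$, and there is $p_k\in T_k$ within $\delta_k^3$ of $x_k$. Let $a_k$ be the apex of $T_k$, and set

$$x_k'=(1-\delta_k)x_k+\delta_ka_k,\qquad p_k'=(1-\delta_k)p_k+\delta_ka_k=\Phi(u_k,h_k).$$

By convexity and (4), $b(x_k')\le\inf\phi_k+2\nu\delta_k$.

Since $h_k\ge\delta_k^2$, the distance from $p_k'$ to $\partial D$ is at least a constant times $\delta_k^2$. By (B2), $\|\nabla b(x)\|\le\nu/\operatorname{dist}(x,\partial D)$. Hence $b(p_k')-b(x_k')=O(\delta_k)$. Also $\phi_k(u_k)\le b(p_k')$ for large $k$, because $B$ decreases in $h$. So $\phi_k(u_k)-\inf\phi_k\to0$. Finally, $\Phi(u_k,0)-x_k\to0$. □

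*The proof of Theorem 3.1.*

Let $(v_{2i-1},v_{2i})$ run through all rational pairs $-1<v<v'<1$, each pair infinitely often. Put

$$\delta_{2i}=\delta_{2i-1}\,\tau_{v_{2i-1}}(v_{2i}),$$

and choose the odd terms so that the triangles decrease and $\delta_k\to0$. Take $f$ from Lemma 3.2.

Suppose that the path converges for some $\nu$-self-concordant barrier. Then $u_k\to u^*$. Applying (4) along indices with $v_k=0$ shows that $|u^*|<1$. Choose rationals $v<u^*<v'$ so close to $u^*$ that

$$\Big|\log\frac{\tau_v(v')\,\tau_{v'}(u^*)}{\tau_v(u^*)}\Big|<\frac1{20\nu^2}. \tag{5}$$

Consider only the odd indices $k$ with $(v_k,v_{k+1})=(v,v')$. By Lemma 3.1, the second derivatives of $\phi_k$ and $\phi_{k+1}$ are uniformly bounded on a fixed neighbourhood of $u^*$. Their approximate minimizers tend to $u^*$, so $\phi_k'(u^*)\to0$ and $\phi_{k+1}'(u^*)\to0$.

Put $h=\delta_k\tau_v(u^*)$ and $h'=\delta_{k+1}\tau_{v'}(u^*)$. By Lemma 3.1,

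$$\phi_k'(u^*)=B_u(u^*,h)-\frac{hB_h(u^*,h)}{1-u^*}\ge B_u(u^*,h)+\frac14,$$

$$\phi_{k+1}'(u^*)=B_u(u^*,h')+\frac{h'B_h(u^*,h')}{1+u^*}\le B_u(u^*,h')-\frac14.$$

Thus $B_u(u^*,h')-B_u(u^*,h)\ge1/2-o(1)$. But $|hB_{uh}|\le9\nu^2$ and (5) bound this difference by $9/20$. This is a contradiction. □

*The proof of Theorem 3.2.*

For $p\in R^2$ let $x(p)$ minimize $f_p+b$, and let $U(p)$ be the coordinate $h$ of $x(p)$. The function $U$ is continuous, and $t\mapsto x(t\theta)$ is the central path of $f_\theta$. Put $\gamma=1/(200\nu)$ and $\varepsilon=\gamma/(72\nu^2)$.

Every $\theta$ with a convergent path belongs to one of the closed sets

$$A_N=\{\theta:\ |U(t\theta)-U(N\theta)|\le\varepsilon/10\quad\forall t\ge N\},\qquad N=1,2,\dots$$

It suffices to show that no $A_N$ contains an open arc. Suppose that one does. On a smaller open arc $I$, all values $U(t\theta)$ with $\theta\in I$ and $t\ge N$ are within $\varepsilon/5$ of a constant.

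Choose $\theta\in I$ which is the outer normal of an edge $[a_-,a_+]$ of $K$, and put $e=(a_+-a_-)/\|a_+-a_-\|^2$. We obtain a contradiction by proving that, for large $t$,

$$U(t\theta+\gamma e)+U(t\theta-\gamma e)-2U(t\theta)\le-\varepsilon. \tag{6}$$

The function $f_\theta$ is nonnegative on $D$. It vanishes there exactly on the triangle $S$ with vertices $0$, $(a_-,1)$ and $(a_+,1)$. The linear functions

$$\ell_\pm(w,h)=\pm\langle e,ha_\pm-w\rangle$$

take values in $[0,1]$ on $S$, and $\ell_++\ell_-=h$. The directional derivatives of $s_K$ at $\theta$ in the directions $\pm e$ are $\pm\langle e,a_\pm\rangle$. Therefore

$$g_\pm:=f_{t\theta\pm\gamma e}-f_{t\theta}=\gamma\ell_\pm+\eta_\pm(t)\,h,\qquad0\le\eta_\pm(t)\to0.$$

Put $x=x(t\theta)$, so that $\nabla b(x)=-tf_\theta$. By (B2), $f_\theta(x)\le\nu/t$. The ellipsoid $\{y:\|y-x\|_x\le1\}$ lies in $D$ and is symmetric about $x$, so $f_\theta\le2\nu/t$ on it. It thus lies within $o(1)$ of $S$. The dual norm of a linear function is half its oscillation on this ellipsoid. Hence $\|g_\pm\|_x^*\le\gamma$ for large $t$.

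By (B3), every point of $S$ is within $3\nu$ of $x$ in the norm $\|\cdot\|_x$. Since $h$ takes the values $0$ and $1$ on $S$,

$$\kappa:=\|h\|_x^*\ge\frac1{6\nu}\ge32\gamma.$$

Finally $g_++g_-=(\gamma+\eta_++\eta_-)h$. By (B4), the left side of (6) is at most

$$-\gamma\kappa^2+16\gamma^2\kappa\le-\gamma\kappa^2/2\le-\varepsilon.\qquad\square$$

## 4 Convergent homotopies and the barrier parameter

Theorems 3.1 and 3.2 become false if the constant in (3) is replaced by any function which tends to infinity at the boundary.

**Theorem 4.1.** Let $b_0$ be a $\nu$-self-concordant barrier on $D$, and let $x_0\in D$. Let $\omega:R\to[0,\infty)$ be nondecreasing and unbounded. There is a $C^3$ convex barrier $b$ which satisfies (2) and

$$(b')^2\le(3\nu+\omega(b_0))\,b''$$

along every line, and for which the path of every objective converges. If $S\subseteq\partial D$, the limit is the projection of $x_0$ on $S$.

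*Proof.* Let $R$ be the diameter of $D$ and $q(x)=\|x-x_0\|^2/R^2$. For any $\eta\in(0,1]$ there is a smooth, nondecreasing, unbounded function $\psi$ with $0\le\psi\le\omega/2$ and $|\psi'|,|\psi''|,|\psi'''|\le\eta$. A sum of small, widely separated smooth steps has these properties. Set

$$p=\psi(b_0),\qquad b=2b_0+pq.$$

Differentiate along a line, normalized so that $b_0''=1$ at the point considered. By (B1), the direction has Euclidean length at most $R$. Thus

$$0\le q\le1,\qquad|q'|\le2,\qquad0\le q''\le2,\qquad(q')^2\le2q''.$$

Since $|b_0'|\le\sqrt\nu$ and $|b_0'''|\le2$, we can fix $\eta$, depending only on $\nu$, so that $|p'|,|p''|,|p'''|\le1/100$. Then

$$b''\ge1.95+pq'',\qquad|b'''|\le4.13,\qquad|b'|\le2.01\sqrt\nu+\sqrt{2p}\,\sqrt{pq''}.$$

The first two bounds give (2). The Cauchy-Schwarz inequality gives $(b')^2\le(3\nu+2p)b''$.

By Lemma 2.1 we may assume $S\subseteq\partial D$. For $x=x_\alpha$ and $z\in S$, optimality gives $\langle\nabla b(x),z-x\rangle\ge0$. Now $\nabla b=(2+\psi'(b_0)q)\nabla b_0+p\nabla q$, so (B2) yields

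$$2p(x)\,\langle x-x_0,x-z\rangle\le3\nu R^2.$$

As $\alpha\downarrow f^*$, one has $p(x_\alpha)\to\infty$. Every cluster point $y$ therefore satisfies $\langle y-x_0,y-z\rangle\le0$ for all $z\in S$. This characterizes the projection. □

**Example 4.1.** If self-concordance is not required, a small change repairs (1). Let $M=e^2\max_D(-d)$ and $\beta(s)=1/\log(M/s)$. The function $\beta$ is increasing and concave on $(0,M/e^2]$, so $\|x-x_0\|^2/\beta(-d(x))$ is a barrier whose path starts at $x_0$.

For fixed $\theta\in(0,1)$, $\beta((1-\theta)s)/\beta(s)\to1$ as $s\downarrow0$. If $S\subseteq\partial D$, the necessity argument of Theorem 2.1 now gives $\|y+\theta(z-y)-x_0\|\ge\|y-x_0\|$ for all cluster points $y$ and all $z\in S$. So the path converges to the projection of $x_0$ on $S$.

A finite parameter cannot always give convergence, but it can make the limit sets small. Define

$$W_D(\nu)=\inf_b\ \sup_f\ \operatorname{diam}\Omega(f,b),$$

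where $b$ ranges over the $\nu$-self-concordant barriers on $D$ and $f$ over all objectives.

**Theorem 4.2.** There are constants $c,C>0$, depending on $D$, such that for all sufficiently large $\nu$:

(i) $W_D(\nu)\le C/\sqrt\nu$, and $W_D(\nu)\le C/\nu$ if $D$ is a polygon in $R^2$;

(ii) $W_D(\nu)\ge c/\nu$ if $\partial D$ contains a segment, and $W_D(\nu)\ge c/\sqrt\nu$ if it contains a two-dimensional disc.

The lower bounds hold already for $C^\infty$ convex objectives. In particular, for a polytope $W_D(\nu)$ has exact order $\nu^{-1}$ if $n=2$ and $\nu^{-1/2}$ if $n\ge3$.

*Proof.* (i) Fix a $\nu_0$-self-concordant barrier $b_0$ and a point $a\in R^n$, and put $R=\max_{x\in D}\|x-a\|$. By the Cauchy-Schwarz inequality, as above,

$$b(x)=b_0(x)+\frac{\nu-\nu_0}{2R^2}\|x-a\|^2$$

is a $\nu$-self-concordant barrier. Optimality and (B2) for $b_0$ give

$$\langle y-a,y-z\rangle\le\frac{\nu_0R^2}{\nu-\nu_0}\qquad\forall y,z\in\Omega(f,b). \tag{7}$$

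Adding (7) to the same inequality with $y$ and $z$ exchanged gives $\|y-z\|^2\le2\nu_0R^2/(\nu-\nu_0)$.

For a polygon, choose $a$ far away in a direction orthogonal to no edge, so that $|\langle x-a,e\rangle|\ge1$ for all $x\in D$ and all unit edge directions $e$. Two distinct points $y,z$ of a limit set lie on a common edge. For one of their two orderings, the left side of (7) is at least $\|y-z\|$.

(ii) Fix an $m$-chart $\Phi$, with $m=1$ or $2$, and let $b$ be given. We find $\bar u\in R^m$ with $\|\bar u\|\le1$, a unit vector $e$, a number $r\le1/6$ and a sequence $\delta_k\to0$ such that

$$r\,|B_e(\bar u+sre,\delta_k)|\le1/8\qquad(|s|\le1). \tag{8}$$

If $m=1$, Lemma 3.1 allows $\bar u=0$ and $r=1/(8\nu)$.

Let $m=2$. By Lemma 3.1, along some sequence $\delta_k\to0$ the functions $B(\cdot,\delta_k)-B(0,\delta_k)$ converge in $C^1$ on $\|u\|\le2$. The limit $G$ is convex and $\nu$-Lipschitz, and $G(0)=0$. A maximizer $\bar u$ of $G(u)-\nu\|u\|^2$ therefore has $\|\bar u\|\le1$. Take a unit vector $e\perp\bar u$. Then $G_e(\bar u)=0$ and

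$$0\le G(\bar u+se)-G(\bar u)\le\nu s^2\qquad(|s|\le1).$$

By convexity, $|G_e(\bar u+sre)|\le4\nu r$ for $|s|\le1$ and $r\le1/2$. With $r=1/(6\sqrt\nu)$ one has $4\nu r^2=1/9$, so (8) holds for large $k$.

In both cases $(s,h)\mapsto\Phi(\bar u+sre,h)$ is a $1$-chart. Pass to a subsequence with $\delta_{k+1}\le\delta_k/3$, and take $v_k=(-1)^k/2$. The triangles $T_k$ of this chart decrease. Since $-\log\tau_v(s)\ge|s-v|/2$, the first inequality of (4) and (8) give

$$\phi_k(s)\ge\phi_k(v_k)+|s-v_k|/8.$$

For the function $f$ of Lemma 3.2 we thus have $u_k-v_k\to0$. Its limit set contains both points $\Phi(\bar u\pm re/2,0)$. Their distance is at least $r$ times a positive constant depending only on $\Phi$. □

## 5 Conclusions

The homotopy (1) never moves farther from a solution than its starting point was. For a given solution set in the boundary, this property, compactness and connectedness are the only restrictions on the limit set. Self-concordant barriers with finite parameter give convergence for all objectives only on strictly convex bodies, while any unbounded growth of the parameter is enough on every body.

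We have not determined which bodies admit a self-concordant barrier with finite parameter whose central paths converge for all linear objectives. All planar bodies do, and the cones of Theorem 3.2 do not. The exact order of $W_D(\nu)$ also remains open for a general body whose boundary contains segments but no disc. Limit sets can further be studied for deformations of the feasible set which need not be nested, such as those of [4].
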